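# On adaptive deconvolution at polynomial rates for random analytic supports

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05, 62G20, 62R30, 32E30.

*Key words and phrases.* adaptive estimation, deconvolution, Hilbert scales, linear functionals, manifold estimation, singular support.

**Abstract**

We study the recovery of a distribution carried by an unknown compact $d$-dimensional analytic manifold in $\mathbb R^D$ from $n$ observations with additive light-tailed noise of known law. For Gaussian noise no power of $n$ is attainable in the worst case. We show that this behavior is exceptional. Let $D\ge 2d+1$. For almost every manifold, in the sense of an arbitrarily small random analytic perturbation, and every positive analytic density on it, an adaptive estimator recovers the manifold at the rate $n^{-1/4+o(1)}$ and the distribution at a polynomial rate. For closed curves and tori in Gaussian noise the exponent $1/4$ is optimal. We also treat almost every planar contour whose polar radius has positive real part in its strip of analyticity. There, linear functionals of an analytic density are estimated at polynomial rates without knowledge of the contour or of any smoothness index. For Gaussian noise the exponents cannot be improved even if the contour is known.

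## 1 Introduction

Suppose that we observe

$$Y_i=z_i+w_i,\qquad i=1,\dots,n, \tag{1}$$

where the $z_i\in\mathbb R^D$ are i.i.d. with unknown distribution $G$, and the errors $w_i$ are i.i.d. with known distribution and independent of the $z_i$. The task is to reconstruct $G$, its support, or a linear functional of it.

With Gaussian errors this problem is severely ill-posed. Densities of finite smoothness can be estimated only at logarithmic rates [Carroll & Hall (1988), Fan (1991)]. For densities analytic in a strip the rate is still slower than every power of $n$ [Butucea & Tsybakov (2008)]. The results on singular distributions are of the same kind. Genovese et al. (2012) proved a lower bound of order $1/\ln n$ for estimating a supporting manifold in the Hausdorff distance. Capitao-Miniconi, Gassiat & Lehéricy (2023) obtained logarithmic rates for supports under unknown noise.

Our starting point is the following example.

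**Example 1** Let $z=\rho(\varphi)(\cos\varphi,\sin\varphi)$, where $\rho$ is positive and periodic and the angle $\varphi$ has unknown density $x$. One wants to estimate a linear functional such as $x(\varphi_0)$. For the circle, Goldenshluger (2002) showed that the minimax rates for $x$ under Gaussian noise are slower than every power of $n$, even when $x$ is analytic.

The case of a known non-constant $\rho$ motivated Goldenshluger & Pereverzev (2001) [henceforth G&P (2001)]. They write the problem as an operator equation $Ax=y$ and bound the risk in terms of the smoothness of $x$ and of the functional in the *natural* Hilbert scale, generated by $(A^*A)^{-1}$. They point out that these smoothness indices are unknown, and their estimator is built to adapt to them. The accuracy that can actually be reached on a typical contour was thus left undetermined.

We show that on a typical analytic support the accuracy is a power of $n$, and that the support need not be known. Here "typical" refers to the almost sure behavior under a small random perturbation that is analytic in a complex tube of width $h$. The main results are as follows.

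(i) Let $D\ge 2d+1$. Almost every compact analytic $d$-manifold carrying a positive analytic density can be estimated at the rate $n^{-1/4+o(1)}$ in the Hausdorff distance. The distribution $G$ can be estimated at a polynomial rate in the Wasserstein distance. The same holds for $D=2d$ under an embedding condition.

(ii) For closed curves and tori in Gaussian noise, no estimator improves the exponent $1/4$ on a set of manifolds of positive probability.

(iii) Consider Example 1 with almost any $\rho$ such that $\operatorname{Re}\rho>0$ in the strip $|\operatorname{Im}t|\le h$. If $x$ is analytic in a strip of half-width $a$, then $x(\varphi_0)$ can be estimated with squared risk $n^{-a/(a+h)+o(1)}$ without knowing $\rho$, $h$ or $a$. For Gaussian noise this exponent is optimal even when all three are known. We also identify the natural Hilbert scale of the problem.

The upper bounds hold for each fixed support outside a null set. They cannot hold uniformly over supports (see the Remark in Section 3). We do not treat dimensions $d<D<2d$.

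The rate $n^{-1/4}$, and the gap between pointwise and uniform rates, are familiar for mixtures with *finitely many* atoms [Chen (1995), Heinrich & Kahn (2018)]. They reflect the existence of a nonnegative polynomial that vanishes exactly on the support. The same device works for algebraic supports [Pauwels, Putinar & Lasserre (2021)]. For a typical analytic manifold no such polynomial is available. We construct a substitute: a polynomial of degree $N^b$, $b<1$, that is of size about $e^{-N}$ on the manifold and dominates the squared distance to it.

The construction uses several known ideas. Polynomials that are small on a manifold are obtained by counting dimensions, as in transcendence theory and in Eroshkin (2007). They serve as weights in Hörmander's $L_2$ estimate, following Bombieri (1970). The difficulty is to bound these polynomials from *below*. We do so near the boundary of the complexified manifold, where the random perturbation is no longer small. A qualitative precursor is the complete pluripolarity of graphs of certain lacunary series [Levenberg, Martin & Poletsky (1992)].

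Section 2 describes the supports and the observation model. Section 3 contains a stability theorem and the results (i) and (ii). Section 4 returns to Example 1. All proofs are in Section 5.

## 2 Analytic support setup

Let $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$, and let $X\subset\mathbb T^m$ be a compact connected real-analytic submanifold of dimension $d\ge1$ without boundary. For small $h_0$ it has a complexification $X_{\mathbb C}\supset X$. This is a closed $d$-dimensional complex submanifold of the tube $\{t\in\mathbb C^m/2\pi\mathbb Z^m:|\operatorname{Im}t|<h_0\}$, invariant under conjugation, on which $\operatorname{dist}(t,X)\le C|\operatorname{Im}t|$. For $X=\mathbb T^m$ any $h_0$ will do. Fix $h\in(0,h_0)$ and put $X_r=\{t\in X_{\mathbb C}:|\operatorname{Im}t|\le r\}$.

Let $\mathbb B_h$ be the space of functions that are holomorphic for $|\operatorname{Im}t|<h$, of class $C^2$ up to the boundary, and real on $\mathbb T^m$. Fix $\vartheta>0$, which may be arbitrarily small, and $\beta>m+2$. With independent standard normal variables $\xi_j,\xi_j'$ define

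$$\zeta(t)=\sum_{j\in\mathbb Z^m}a_j\,[\xi_j\cos(j\cdot t)+\xi_j'\sin(j\cdot t)],\qquad a_j=\vartheta(1+|j|)^{-\beta}e^{-h|j|}. \tag{2}$$

Almost surely the series converges absolutely in $\mathbb B_h$. The support of $G$ will lie in $\Gamma=\gamma(X)$, where $\gamma$ is of one of two types.

**(R1)** $D\ge2d$ and $\gamma=\gamma_0+(\zeta_1,\dots,\zeta_D)$, where $\gamma_0\in\mathbb B_h^D$ is arbitrary and the $\zeta_i$ are independent copies of (2).

**(R2)** $X=\mathbb T^1$, $D=2$ and $\gamma(t)=\rho(t)(\cos t,\sin t)$, where $\rho=\rho_0+\zeta$ and $\rho_0\in\mathbb B_h$ is arbitrary.

"Almost every $\gamma$" refers to this randomness. Since $\gamma_0$ and $\rho_0$ are arbitrary, this is prevalence in the sense of Hunt, Sauer & Yorke (1992). Every compact connected analytic submanifold of $\mathbb R^D$ has the form $\gamma_0(X)$: take $m=D$ and $\gamma_0(t)=C(\sin t_1,\dots,\sin t_D)$ with large $C$. Except in Theorem 3.3, probabilities concerning the sample are computed with $\gamma$ held fixed.

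Write $\Gamma_r=\gamma(X_r)$ and $\Delta(z)=\operatorname{dist}(z,\Gamma)$. We need the complexified support $\Gamma_h$ to be embedded.

**(E)** There is $c>0$ such that $|\gamma(t)-\gamma(t')|\ge c|t-t'|$ for all $t,t'\in X_h$.

**Lemma 2.1** *Under (R1) with $D\ge2d+1$, almost every $\gamma$ satisfies (E). Under (R2), condition (E) holds whenever $\operatorname{Re}\rho(t)>0$ for $|\operatorname{Im}t|\le h$.*

The upper bounds need only the following assumption on the noise, which covers every Gaussian law.

**(W)** The law of $w$ is known, and $\mathbb E|w|^j\le(Cj)^{Cj}$ for some $C$ and all $j\ge1$.

Let $\kappa_k=\exp\{-k\ln^2(k+1)\}$. For a compactly supported measure $G$ define

$$AG=\Big(\kappa_{|\alpha|}\int z^\alpha\,dG\Big)_{\alpha\in\mathbb N_0^D}\in\ell_2 .$$

Write $\|P\|$ for the Euclidean norm of the coefficients of a polynomial $P$. If $\deg P\le K$, then

$$\Big|\int P\,d(G-G')\Big|\le\kappa_K^{-1}\|P\|\,\|AG-AG'\|. \tag{3}$$

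Let $H_\alpha$ be the polynomial with $\mathbb EH_\alpha(z+w)=z^\alpha$ for all $z$. Put

$$\hat y_i=\big(\kappa_{|\alpha|}H_\alpha(Y_i)\big)_\alpha,\qquad \bar y=\frac1n\sum_{i=1}^n\hat y_i,\qquad \varepsilon_n=\frac{\ln n}{\sqrt n}.$$

Then $\mathbb E\hat y_i=AG$, so this is a density observation model in the terminology of G&P (2001). Let $B_R$ be the closed ball of radius $R$ in $\mathbb R^D$.

**Lemma 2.2** *Under (W), $\mathbb P\{\|\bar y-AG\|>\varepsilon_n\}\le Cn^{-2}$ uniformly over distributions $G$ on $B_R$.*

## 3 Adaptive estimator

### 3.1 Stability of the inverse problem

The upper bounds all follow from the next theorem. Note that the competitor $G'$ is an arbitrary distribution on a ball.

**Theorem 3.1** *Let (R1) or (R2) hold. There is $b=b(d,D,\beta)<1$ such that, with*

$$\omega(\varepsilon)=\varepsilon\exp\{(\ln\varepsilon^{-1})^b\},$$

*almost every $\gamma$ satisfying (E) has the following property. Let $\Gamma\subset B_R$, and let $\mathcal N\subset\mathbb C^D$ be an open neighborhood of $\Gamma_h$. Let $\varepsilon<\varepsilon_0(\gamma,R,\mathcal N)$, and let $G$ on $\Gamma$ and $G'$ on $B_R$ be distributions with $\|AG-AG'\|\le\varepsilon$. Then*

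$$\int\Delta^2\,dG'\le\omega(\varepsilon). \tag{4}$$

*Moreover, for every Borel function $\psi$ on $\mathcal N\cup B_R$ that is bounded by 1 and holomorphic in $\mathcal N$,*

$$\Big|\int\psi\,d(G-G')\Big|\le\omega(\varepsilon). \tag{5}$$

For example, (5) shows that the moments of order $k$ differ by at most $C^k\varepsilon^{1-o(1)}$, simultaneously for all $k$. In unrestricted Gaussian deconvolution the corresponding factor grows like $\sqrt{k!}$. Replacing factorial growth by exponential growth is what produces polynomial rates.

### 3.2 Estimating the support and the distribution

For an integer $q>1/h_0$, let $\mathcal M_q$ be the class of pairs $(\gamma',x')$, with $\gamma':X\to\mathbb R^D$ and $x'$ a probability density on $X$, such that

- $\gamma'$ and $x'$ extend holomorphically to $X_{\mathbb C}\cap\{|\operatorname{Im}t|<1/q\}$ and are bounded there by $q$;
- $x'\ge1/q$ on $X$, and $|d\gamma'(v)|\ge|v|/q$ for all tangent vectors $v$ of $X$.

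A pair determines the distribution $G'$ of $\gamma'(t)$, $t\sim x'$. Take the smallest $q$ for which some pair in $\mathcal M_q$ satisfies $\|AG'-\bar y\|\le\varepsilon_n$. Let $(\hat\gamma,\hat x)$ be a measurable choice of such a pair, or any fixed pair if there is none. Denote its distribution by $\hat G$, and put $\hat\Gamma=\hat\gamma(X)$.

Selecting the simplest element of a confidence set goes back at least to Donoho (1988). The estimator uses $X$ and the law of the noise. It does not use $h$, $\gamma_0$, $\vartheta$, $\beta$ or the smoothness of the density. Below, $d_H$ is the Hausdorff distance and $W_1$ the Wasserstein distance.

**Theorem 3.2** *Let (W) and one of (R1), (R2) hold. For almost every $\gamma$ satisfying (E), the following is true for every positive real-analytic density $x$ on $X$. Let $G$ be the law of $\gamma(t)$, $t\sim x$. There is $c=c(\gamma,x)>0$ such that for every $\eta>0$ and all large $n$, with probability at least $1-Cn^{-2}$,*

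$$d_H(\hat\Gamma,\Gamma)\le n^{-1/4+\eta},\qquad W_1(\hat G,G)\le n^{-c}.$$

The matching lower bound applies also to estimators that know the law of $\gamma$ and the density $x$.

**Theorem 3.3** *Let (R1) hold with $m=d$ and $X=\mathbb T^d$. Let $x$ be uniform and $w$ nondegenerate Gaussian. Then for any estimators $\tilde\Gamma_n$ and any $\eta>0$,*

$$\mathbb P\big\{\gamma\text{ satisfies (E)},\ d_H(\tilde\Gamma_n,\Gamma)\le n^{-1/4-\eta}\big\}\to0,$$

*where the probability is over both $\gamma$ and the sample.*

**Remark** For Gaussian noise no polynomial rate holds uniformly over supports. Take the contours $\rho_\pm=1\pm e^{-2hl}\cos l\varphi$ with uniform angle. They tend to the circle in $\mathbb B_h$, and their Hausdorff distance is of order $e^{-2hl}$. The two distributions are rotations of each other and are invariant under rotation by $2\pi/l$, so their moments of order less than $l$ agree. By Taylor expansion of the Gaussian density, the laws of $Y$ are within $C^l/\sqrt{l!}$ in total variation. Taking $l=\lceil3\ln n/\ln\ln n\rceil$ shows that the minimax Hausdorff risk over any neighborhood of the circle is at least $\exp\{-C\ln n/\ln\ln n\}$.

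## 4 Estimating linear functionals on an unknown contour

We return to Example 1 and assume only that a bound $R\ge\max\rho$ is known. Put $x_j=\int_0^{2\pi}e^{-\imath j\varphi}x(\varphi)\,d\varphi$, and consider functionals

$$l_f(x)=\sum_{j\in\mathbb Z}f_jx_j,\qquad f_{-j}=\bar f_j .$$

The value $x(\varphi_0)$ corresponds to $f_j=e^{\imath j\varphi_0}/2\pi$. The risk over a set $W$ of densities is $\mathcal R[\hat l;W]=\sup_{x\in W}\mathbb E|\hat l-l_f(x)|^2$. For $a>0$, $s>1/2$ and $L>1$ we use the classes of densities

$$W_a(L)=\Big\{x:\sum e^{2a|j|}|x_j|^2\le L^2\Big\},\qquad S_s(L)=\Big\{x:\sum|j|^{2s}|x_j|^2\le L^2\Big\}.$$

Let $\mathcal C_n$ be the convex set of all distributions $G'$ on $B_R$ with $\|AG'-\bar y\|\le\varepsilon_n$. For $|j|\le\ln^2n$, let $\hat x_j$ be the point of smallest modulus in the closure of

$$\Big\{\int e^{-\imath j\arg z}\,dG'(z):G'\in\mathcal C_n\Big\},\qquad \arg 0:=0 .$$

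Set $\hat x_j=0$ for the other $j$, and for all $j$ if $\mathcal C_n$ is empty. The estimator is $\hat l_f=\sum f_j\hat x_j$.

**Theorem 4.1** *Let (W) and (R2) hold. The following is true for almost every $\rho$ such that $\operatorname{Re}\rho>0$ on $|\operatorname{Im}t|\le h$ and $\rho\le R$ on the real line.*

*(i) If $|f_j|\le Ce^{-\nu|j|}$ with $0\le\nu\le h$, then*

$$\mathcal R[\hat l_f;W_a(L)]\le n^{-\frac{a+\nu}{a+h}+o(1)}. \tag{6}$$

*(ii) For $l_f(x)=x(\varphi_0)$,*

$$\mathcal R[\hat l_f;S_s(L)]\le(1+o(1))\,\frac{L^2}{2\pi^2(2s-1)}\Big(\frac{2h}{\ln n}\Big)^{2s-1}. \tag{7}$$

*(iii) Let $w$ be nondegenerate Gaussian. Then the reverse of (7) holds for every estimator, even one that knows $\rho$ and the class. So does the reverse of (6), provided $|f_j|\asymp e^{-\nu|j|}$.*

These rates are explained by the natural Hilbert scale. Regard $A$ as a compact injective operator on $\mathbb L_2(0,2\pi)$, acting on $x$. We use this operator because the radial transform of G&P (2001) depends on $x$ only through the law of $\rho(\varphi)$. Let $\mathbb X^\lambda$ be the range of $(A^*A)^\lambda$, and let $\mathbb H_a=\{x:\sum e^{2a|j|}|x_j|^2<\infty\}$.

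**Theorem 4.2** *Under (R2), for almost every $\rho$ with $\operatorname{Re}\rho>0$ on $|\operatorname{Im}t|\le h$,*

$$\mathbb H_{2h\lambda+\eta}\subset\mathbb X^\lambda\subset\mathbb H_{2h\lambda}\qquad\text{for all }0<\lambda<1/2,\ \eta>0.$$

Thus, below the index $1/2$, smoothness in the natural scale is the half-width of the strip of analyticity divided by $2h$. Substituting $a/2h$ and $\nu/2h$ for the two indices in the rate of G&P (2001) gives the exponent in (6).

## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\gamma$, except in Lemma 5.1 and in the probability estimates of Lemma 5.2.

### 5.1 Auxiliary polynomials

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$ on $\mathbb C^D$. For a subspace $\mathcal U\subset\mathcal P_k$ put

$$U(z)=\sup\{|P(z)|:P\in\mathcal U,\ \|P\|=1\}.$$

Then $U^2=\sum|P_i|^2$ for an orthonormal basis of $\mathcal U$. Hence $\ln U$ is plurisubharmonic (psh), and $U(z)\le(1+|z|^2)^{k/2}$.

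The first lemma says that if $\mathcal U$ has small codimension, then $U$ is small only on a set of complex dimension about $d$.

**Lemma 5.1** *Let $D>d$, $\operatorname{codim}\mathcal U<\binom{k+d+1}{d+1}$, $0<\lambda<1$ and $M\ge M_0(D)$. Then*

$$E=\{z\in\mathbb C^D:|z|\le M,\ U(z)\le(\lambda/M^2)^k\}$$

*is covered by $Ck^{4D}(M/\lambda)^{2d+1/2}$ balls of radius $\lambda$, where $C=C(D)$.*

**Proof** We use a discrete form of the projection argument of Kaufman (1968). Let $s=2d+1/2$, and let $E_\lambda$ be a maximal $\lambda$-separated subset of $E$, which we may assume nonempty. Let $\Theta$ be the supremum of $\#(E_\lambda\cap B)(\lambda/r)^s$ over all balls $B$ of radius $r\ge\lambda$. It suffices to show that $\Theta\le Ck^{4D}$. Choose a ball for which $S=E_\lambda\cap B$ satisfies $\#S\ge\frac12\Theta(r/\lambda)^s$.

$1^0$. Let $T:\mathbb C^D\to\mathbb C^{d+1}$ be a standard complex Gaussian matrix. Then $\mathbb P\{|Tv|\le4\lambda\}\le C(\lambda/|v|)^{2d+2}$. Summing over dyadic distances, the expected number of pairs $(z,z')\in S^2$ with $|Tz-Tz'|\le4\lambda$ is at most

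$$C\,\#S\sum_{i\ge0}\Theta\,2^{is}2^{-i(2d+2)}\le C\Theta\,\#S.$$

Fix a surjective $T$ of norm at most $C$ for which the number of such pairs is at most $C\Theta\,\#S$.

$2^0$. By the codimension assumption there is a polynomial $Q$ of degree at most $k$ on $\mathbb C^{d+1}$ with $Q\circ T\in\mathcal U$ and $\|Q\circ T\|=1$. Let $z\in E$, and suppose that $Q$ has no zero within distance $\lambda$ of $Tz$. Factoring $Q$ on complex lines through $Tz$ gives, for all $z'$ in the closed unit polydisc,

$$|Q(Tz')|\le|Q(Tz)|\,(1+CM/\lambda)^k<1 .$$

This contradicts Parseval's identity. So $T(S)$ lies within $\lambda$ of the hypersurface $\{Q=0\}$.

$3^0$. The $2d$-dimensional volume of this hypersurface in a ball of radius $r'$ is at most $Ckr'^{2d}$. It is at least $cr'^{2d}$ if the center lies on the hypersurface. (These are Lelong's bounds; see Chirka (1989).) Hence $T(S)$ is covered by $Ck(r/\lambda)^{2d}$ balls of radius $2\lambda$. By the Cauchy–Schwarz inequality and $1^0$,

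$$\frac{(\#S)^2}{Ck(r/\lambda)^{2d}}\le C\Theta\,\#S .$$

By the choice of $S$ this gives $r/\lambda\le Ck^2$. Therefore $\Theta\le2\,\#S\le C(r/\lambda)^{2D}\le Ck^{4D}$. ■

Next we find polynomials that are very small on $\Gamma$, but not small near a hypersurface of $\Gamma_h$ surrounding $\Gamma$. Put $c_0=\frac12\min\{h,\ln2\}$.

**Lemma 5.2** *Let (R1) or (R2) hold. There are nonrandom constants $C_0$ and $C_1=C_1(d,D,\beta)\ge1$ with the following property. Put $k=\lceil C_0M^{d/(d+1)}\rceil$ and $\lambda=M^{-C_1}$. For almost every $\gamma$ satisfying (E) and all large integers $M$, there are a subspace $\mathcal U\subset\mathcal P_k$ and a level $r\in[h-2/M,h-1/M]$ such that $V=(M^2/\lambda)^kU$ satisfies*

$$V(z)\le e^{-c_0M}\quad\text{if }z\in\mathbb C^D,\ \Delta(z)\le e^{-2c_0M}, \tag{8}$$

$$V(z)>1\quad\text{if }|z-\gamma(t)|\le\lambda\text{ for some }t\in X_{\mathbb C}\text{ with }|\operatorname{Im}t|=r. \tag{9}$$

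**Proof** $1^0$. Define $\gamma^M$ like $\gamma$, keeping only the terms $|j|\le M$ in (2). Almost surely the maps $\gamma^M$ are bounded on $X_h$ uniformly in $M$, and $|\gamma-\gamma^M|\le Ce^{-hM}$ on $X$.

Fix finitely many holomorphic charts from the unit ball of $\mathbb C^d$ into $X_h$ such that the images of the ball of radius $1/2$ cover $X$. Let $\mathcal U$ consist of those $P\in\mathcal P_k$ for which $P\circ\gamma^M$ vanishes to order $M$ at the center of each chart. Its codimension is at most $CM^d$, which is less than $\binom{k+d+1}{d+1}$ if $C_0$ is large.

Let $P\in\mathcal U$ and $\|P\|=1$. On bounded sets $P$ and its gradient are at most $C^k$. The Schwarz lemma gives $|P\circ\gamma^M|\le C^k2^{-M}$ on $X$. Hence $U(z)\le C^ke^{-2c_0M}$ when $\Delta(z)\le e^{-2c_0M}$. Since $k\ln M=o(M)$, (8) follows for any fixed $C_1$.

$2^0$. Let $E$ be the set of Lemma 5.1 and $E'$ its closed $M\lambda$-neighborhood. These sets depend only on the coefficients with $|j|\le M$. Since $D\ge2d$,

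$$\operatorname{vol}E'\le M^C\lambda^{2D-2d-1/2}\le M^C\lambda^{2d-1/2}.$$

In this step $M$ is large, and the exponents of $M$ depend only on $d,D,\beta$.

Let $t$ lie in the shell $S_M=\{t\in X_h:|\operatorname{Im}t|\ge h-3/M\}$. Let $j$ be a lattice point nearest to $2M\operatorname{Im}t/|\operatorname{Im}t|$. Then $M<|j|<3M$ and $j\cdot\operatorname{Im}t\ge h|j|-C$. The map

$$(\xi,\xi')\mapsto a_j[\xi\cos(j\cdot t)+\xi'\sin(j\cdot t)]$$

from $\mathbb R^2$ to $\mathbb C$ has Jacobian of modulus $\frac12a_j^2\sinh(2j\cdot\operatorname{Im}t)\ge M^{-C}$. So, conditionally on the coefficients of index at most $M$ in modulus, $\zeta(t)$ has a density on $\mathbb C$ bounded by $M^C$.

Under (R1) put $T_M=\{t\in S_M:\gamma(t)\in E'\}$. By Fubini's theorem,

$$\mathbb E\operatorname{vol}_{2d}T_M\le M^C\lambda^{2d-1/2}. \tag{10}$$

Under (R2) add the requirement $|\rho(t)|\ge1/M$ to the definition of $T_M$. For $\rho\ne0$, the map $(t,\rho)\mapsto\rho(\cos t,\sin t)$ is two-to-one and has complex Jacobian of modulus $|\rho|$. A change of variables therefore gives (10) again.

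By Markov's inequality, $\operatorname{vol}_{2d}T_M\ge\lambda^{2d-1}M^{-2}$ has probability at most $M^C\lambda^{1/2}$. Choose $C_1$ so that this is at most $M^{-2}$. By the Borel–Cantelli lemma, almost surely

$$\operatorname{vol}_{2d}T_M<\lambda^{2d-1}M^{-2}\quad\text{for all large }M. \tag{11}$$

$3^0$. Suppose that (9) fails for every $r\in[h-2/M,h-1/M]$. Then each such level contains a point $t_r$ with $\operatorname{dist}(\gamma(t_r),E)\le\lambda$. Choose at least $1/(3M\lambda)$ levels that are $3\lambda$-separated. The balls of radius $\lambda$ in $X_{\mathbb C}$ about the points $t_r$ are disjoint, lie in $S_M$, and have volume at least $c\lambda^{2d}$ each.

For large $M$ these balls lie in $T_M$, because $\gamma$ is Lipschitz. Under (R2) we also use that $\rho$ has no non-real zero in $X_h$: such a zero would give $\gamma(t)=\gamma(\bar t)$, contrary to (E). Thus $\operatorname{vol}_{2d}T_M\ge c\lambda^{2d-1}/M$, which contradicts (11). ■

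### 5.2 Polynomial approximation and stability

We use Theorem 4.4.2 of Hörmander (1990) in the following form. If $\phi$ is psh on $\mathbb C^D$ and $F_0$ is smooth with compact support, then there is $v$ such that $F_0-v$ is entire and

$$\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\bar\partial F_0|^2e^{-\phi}, \tag{12}$$

provided the right side is finite.

**Lemma 5.3** *Let (R1) or (R2) hold. There is $b_0=b_0(d,D,\beta)<1$ such that the following is true for almost every $\gamma$ satisfying (E), for $R$ and $\mathcal N$ as in Theorem 3.1, and for all large $N$. Call a polynomial $F$ admissible if $\deg F\le N^{b_0}$ and $\|F\|\le\exp(N^{b_0})$.*

*(a) For each $z_0\in B_R$ there is an admissible $F$ with $|F(z_0)|\ge\Delta(z_0)$ and $|F|\le\exp(N^{b_0}-N)$ on $\Gamma$.*

*(b) For each $\psi$ as in Theorem 3.1 there is an admissible $F$ with $|F-\psi|\le\exp(N^{b_0})(\Delta^2+e^{-N})$ on $B_R$.*

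**Proof** Apply Lemma 5.2 with $M=\lfloor N^{1/(3C_1+4)}\rfloor$, and put

$$\tau=\lambda/M,\qquad J=\lceil2N/(c_0M)\rceil,\qquad H=NM^{-1/(d+1)}\ln M .$$

Then $M$, $\tau^{-3}$ and $Jk\ln M$ are all $O(H)$. Also $H=o(N^{b_0})$ for $b_0=1-[(d+2)(3C_1+4)]^{-1}$. So it suffices to prove the lemma with $CH$ in place of $N^{b_0}$.

$1^0$. *Local coordinates.* Let $t\in X_{h-\delta}$, $0<\delta\le h$, and let $s$ be a holomorphic coordinate on $X_{\mathbb C}$ centered at $t$. Let $u$ range over the orthogonal complement of the tangent space of $\Gamma_h$ at $\gamma(t)$. By (E) and the inverse function theorem, $(s,u)\mapsto\gamma(s)+u$ is biholomorphic on a ball of radius $c\delta$, with uniform bi-Lipschitz constants. By (E) again, all points of $\Gamma_h$ near $\gamma(t)$ have $u=0$. Hence

$$|u(z)|\asymp\operatorname{dist}(z,\Gamma_h)\qquad\text{for }|z-\gamma(t)|\le c\delta. \tag{13}$$

For real $z$ and $t\in X_h$ we have $|z-\gamma(t)|=|z-\gamma(\bar t)|$. So (E) gives $\operatorname{dist}(t,X)\le C|t-\bar t|\le C|z-\gamma(t)|$. Consequently

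$$\Delta(z)\le C\operatorname{dist}(z,\Gamma_h),\qquad z\in\mathbb R^D. \tag{14}$$

$2^0$. *The weight.* Define

$$g(z)=\max\big\{\min(\operatorname{dist}(z,\Gamma_r),1),\ V(z)^J\big\}.$$

Then $g(z)\le e^{CH}(1+|z|^2)^{Jk/2}$. By (8),

$$g(z)\le\max\{\operatorname{dist}(z,\Gamma_r),e^{-2N}\}\qquad\text{if }\Delta(z)\le e^{-2c_0M}. \tag{15}$$

We claim that on every ball $B$ of radius $\tau$, the function $\ln g$ differs from a psh function by at most $\ell=C\ln M$. Let $z_1$ be the center of $B$. If $\operatorname{dist}(z_1,\Gamma_r)\ge2\tau$, or if $V>1$ on $B$, the function $\ln\max(1,V^J)$ has this property.

In the remaining case $|z_1-\gamma(t_1)|<2\tau$ for some $t_1\in X_r$, and $V\le1$ somewhere in $B$. Suppose that a point $\gamma(t)$ with $t\in X_h\setminus X_r$ lies within $4\tau$ of $z_1$. By (E), $t$ is joined to $t_1$ by a path of length at most $C\tau$ in $X_{\mathbb C}$. This path meets the level $r$, which contradicts (9) because $\tau=\lambda/M$. Therefore $\operatorname{dist}(\cdot,\Gamma_r)=\operatorname{dist}(\cdot,\Gamma_h)$ on $B$. By (13) with $\delta=1/M$, the function $\ln\max(|u|,V^J)$ has the required property. This proves the claim.

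We now glue these functions. Take $R_1$ such that $\Gamma_h\subset\{|z|\le R_1-1\}$. On $O_0=\{|z|>R_1\}$ the function $\phi_0=\ln g$ is itself psh. Take finitely many balls $O_i$, $i\ge1$, of radius $\tau$ whose concentric half-balls cover $\{|z|\le R_1+1\}$, and let $\phi_i$ be the corresponding psh functions.

Choose smooth $\theta_i:O_i\to[0,3\ell]$ that equal $3\ell$ near $\partial O_i$ and have second derivatives at most $C\ell\tau^{-2}$. For $i\ge1$ let $\theta_i$ vanish on the half-ball, and let $\theta_0$ vanish for $|z|\ge R_1+1$. Put

$$\phi(z)=\max_{i:\,z\in O_i}[\phi_i(z)-\theta_i(z)].$$

At each point some $\theta_i$ vanishes, so $\ln g-\ell\le\phi\le\ln g+\ell$. Near $\partial O_i$ the $i$-th term is at most $\ln g-2\ell$ and can be omitted. Thus $\phi$ is locally the maximum of a fixed finite family of these terms. The function $\ln(1+|z|^2)$ is strictly psh, uniformly on bounded sets. It follows that

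$$\phi_*=\phi+\tau^{-3}\ln(1+|z|^2)$$

is psh on $\mathbb C^D$ for large $M$.

$3^0$. *Solving $\bar\partial$.* Let $1\le p\le D+2$. Let $F_0$ be smooth, bounded by $C$ and supported in a fixed ball, with $\int|\bar\partial F_0|^2g^{-2p}\le C$. Apply (12) with the weight $2p\phi_*$. We obtain an entire function $F=F_0-v$ with

$$\int|v|^2g^{-2p}(1+|z|^2)^{-CH}\le M^C. \tag{16}$$

By the upper bound on $g$, we have $\int|F|^2(1+|z|^2)^{-CH}\le e^{CH}$. Hence $F$ is a polynomial of degree at most $CH$, and the mean value inequality gives $\|F\|\le e^{CH}$.

Suppose in addition that $F_0$ is holomorphic in a ball of fixed radius about $z_0\in B_R$. Then we may add $2D\ln|z-z_0|$ to the weight, and the same conclusions hold. Moreover $v(z_0)=0$, because $|z-z_0|^{-2D}$ is not integrable near $z_0$.

$4^0$. *Proof of (a).* Take $p=D-d+1/2$, and let $c_1$ be a small constant.

If $\Delta(z_0)\le c_1$, use the coordinates of $1^0$ at a point of $\Gamma$ nearest to $z_0$. By (13) and (14), a fixed multiple $f$ of some component of $u$ satisfies $|f(z_0)|\ge\Delta(z_0)$. Put $F_0=\chi f$, where $\chi$ is a cutoff equal to 1 within distance $2c_1$ of that point of $\Gamma$ and supported within distance $3c_1$.

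If $\Delta(z_0)>c_1$, then by (14) a ball of fixed radius about $z_0$ stays at a fixed distance from $\Gamma_h$. Put $F_0=2R\chi$, with $\chi$ supported in this ball and equal to 1 on its half.

In both cases

$$\int(|F_0|^2+|\bar\partial F_0|^2)\,g^{-2p}\le C,$$

since $|u|^{2-2p}$ is locally integrable on $\mathbb C^{D-d}$. Step $3^0$ gives $F$ with $F(z_0)=F_0(z_0)$ and $\int_{|z|\le R_1}|F|^2g^{-2p}\le e^{CH}$.

Let $z\in\Gamma$. In the coordinates centered at $z$, consider the set $\{|s|\le e^{-3c_0M},\ |u|\le e^{-2N}\}$. On it $g\le e^{-2N}$ by (15). The mean value inequality on this set yields

$$|F(z)|^2\le Ce^{6c_0dM}e^{4N(D-d)}e^{-4Np}e^{CH}\le e^{CH-2N}.$$

$5^0$. *Proof of (b).* Take $p=D+2$ and $F_0=\chi\psi$, where $\chi$ is a fixed cutoff with compact support in $\mathcal N$, equal to 1 near $\Gamma_h$. On the support of $\bar\partial\chi$ we have $g\ge c$, so $3^0$ applies.

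Let $z\in B_R$ with $\Delta(z)\le e^{-3c_0M}$, and put $\sigma=\Delta(z)+e^{-2N}$. On the complex ball of radius $\sigma$ about $z$, the function $v=\psi-F$ is holomorphic, and $g\le2\sigma$ by (15). By (16) and the mean value inequality,

$$|v(z)|^2\le e^{CH}\sigma^{2p-2D}=e^{CH}\sigma^4.$$

At the other points of $B_R$ we have $|F-\psi|\le e^{CH}\le e^{CH+6c_0M}\Delta^2$. ■

**Proof of Theorem 3.1** Fix $b\in(b_0,1)$. Put $N=\ln\varepsilon^{-1}$ and $K=\lfloor N^{b_0}\rfloor$. Let $P_1,\dots,P_I$ be an orthonormal basis of $\mathcal P_K$ for the Hermitian form

$$\mathcal Q(P)=\|P\|^2+e^{2N}\int|P|^2dG,$$

and let $\Phi=\sum|P_i|^2$. On $\mathbb R^D$, $\Phi$ is a polynomial of degree at most $2K$, with $\|\Phi\|\le I^2$ and $\int\Phi\,dG\le Ie^{-2N}$.

Since $\Phi(z)=\sup_P|P(z)|^2/\mathcal Q(P)$, Lemma 5.3(a) gives $\Delta^2\le2\exp(2N^{b_0})\,\Phi$ on $B_R$. By (3),

$$\int\Delta^2dG'\le2\exp(2N^{b_0})\big[Ie^{-2N}+I^2\kappa_{2K}^{-1}\varepsilon\big]\le\varepsilon\exp(CN^{b_0}\ln^2N).$$

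This proves (4). With $F$ from Lemma 5.3(b), the left side of (5) is at most

$$\exp(N^{b_0})\Big[\kappa_K^{-1}\varepsilon+\int\Delta^2dG'+2e^{-N}\Big],$$

which obeys a bound of the same form. ■

### 5.3 Support and distribution

**Proof of Lemma 2.1** The first statement is a variant of the Whitney argument in Sauer, Yorke & Casdagli (1991). By compactness, (E) holds if $\Lambda(\gamma)\ne0$ for every functional of the form $\Lambda(f)=f(t)-f(t')$ or $\Lambda(f)=df_t(v)$. Here $t\ne t'$ lie in $X_h$, and $v\ne0$ is tangent to $X_{\mathbb C}$ at $t$.

Let $\mathcal T$ be the space of real trigonometric polynomials of a fixed degree. Take the degree so large that values and first derivatives at any four distinct complex points are linearly independent functionals on $\mathcal T\otimes\mathbb C$. Then $\Lambda:\mathcal T\to\mathbb C$ is nonzero. It is onto unless it is proportional to its complex conjugate. That happens only if $\{t,t'\}=\{\bar t,\bar t'\}$, or if $t$ is real and $v$ is proportional to a real vector, in which case we may take $v$ real.

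Condition on the coefficients outside $\mathcal T$. The equation $\Lambda(\gamma)=0$ imposes $2D$ independent real affine conditions on $\mathcal T^D$ for the non-exceptional $\Lambda$, which form families of dimension at most $4d$. It imposes at least $D$ conditions for the exceptional $\Lambda$, which form families of dimension at most $2d$. The conditions depend on the parameters in a $C^1$ way. Since $D>2d$, the union of the solution sets is Lebesgue null.

For the second statement put

$$e_\pm(z)=(z_1\pm\imath z_2)(z_1^2+z_2^2)^{-1/2}, \tag{17}$$

with the principal branch of the root. If $\operatorname{Re}\rho>0$, these functions are holomorphic near the compact set $\Gamma_h$, and hence Lipschitz on it. Since $e_\pm(\gamma(t))=e^{\pm\imath t}$, (E) follows. ■

**Proof of Lemma 2.2** We have $H_\alpha(z)=\sum_\sigma b_\sigma\partial^\sigma z^\alpha$, where $\sum b_\sigma s^\sigma$ is the formal reciprocal of $\sum\mathbb Ew^\sigma s^\sigma/\sigma!$. Expanding the reciprocal as a geometric series and using (W) gives $|b_\sigma|\le(C|\sigma|)^{C|\sigma|}$. So the $L_9$ norm of $H_\alpha(Y)$ is at most $(C|\alpha|)^{C|\alpha|}$ for $\alpha\neq0$, and $\mathbb E\|\hat y_i\|^9\le C$.

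Truncate the vectors $\hat y_i-AG$ at norm $n^{1/3}$. This changes the sample with probability $O(n^{-2})$ and changes the means by $O(n^{-8/3})$. Bernstein's inequality in Hilbert space [Pinelis (1994)] bounds the probability that the centered truncated average exceeds $\varepsilon_n/2$ in norm by $2\exp(-c\ln^2n)$. ■

**Proof of Theorem 3.2** We work on the event $\|\bar y-AG\|\le\varepsilon_n$. The true pair lies in some $\mathcal M_{q_0}$. Hence $(\hat\gamma,\hat x)\in\mathcal M_{q_0}$ and $\|A\hat G-AG\|\le2\varepsilon_n$. Write $\omega_n=\omega(2\varepsilon_n)=n^{-1/2+o(1)}$.

$1^0$. By (4), $\int_X\Delta(\hat\gamma(t))^2dt\le q_0\omega_n$. The maps $\hat\gamma$ are uniformly Lipschitz, so $\sup_X\Delta\circ\hat\gamma\to0$. For large $n$, therefore, $\hat\Gamma$ lies in a tubular neighborhood of $\Gamma$ on which the nearest point projection $\operatorname{pr}$ is analytic.

The map $v=\hat\gamma-\operatorname{pr}\circ\hat\gamma$ has uniformly bounded derivatives of each order. Sobolev interpolation gives, for every $\delta>0$,

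$$\|v\|_{C^1}\le C_\delta\|v\|_{L_2}^{1-\delta}\le C_\delta'\,\omega_n^{(1-\delta)/2}.$$

Thus $\operatorname{pr}\circ\hat\gamma:X\to\Gamma$ is a local diffeomorphism. It is onto, because $X$ is compact and $\Gamma$ is connected. It follows that $d_H(\hat\Gamma,\Gamma)\le\sup|v|$, which is the first claim.

$2^0$. Let $\tilde x$ be the density on $X$ of the image of $\hat x$ under the covering $\gamma^{-1}\circ\operatorname{pr}\circ\hat\gamma$. This covering has boundedly many sheets. Its differential is bounded below, and it extends holomorphically, with uniform bounds, to a fixed neighborhood of $X$. By the inverse function theorem, $\tilde x$ has such an extension as well.

Hence $f=(\tilde x-x)\circ\gamma^{-1}\circ\operatorname{pr}$ is holomorphic and uniformly bounded in a fixed complex neighborhood of a fixed closed real tube $\mathcal K$ around $\Gamma$. Compact subsets of $\mathbb R^D$ are polynomially convex. The Bernstein–Walsh–Siciak theorem [see Levenberg (2006)] therefore gives polynomials $P_j$ of degree $j$ with $|f-P_j|\le Ce^{-cj}$ on $\mathcal K$.

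Since $\mathcal K$ contains a real cube, $|P_j|\le e^{Cj}$ on any given bounded subset of $\mathbb C^D$. By (5),

$$\int_X(\tilde x-x)^2=\int f\,d(\hat G-G)\le Ce^{-cj}+e^{Cj}\omega_n .$$

Take $j$ to be a small multiple of $\ln n$. Then $\|\tilde x-x\|_{L_2}\le n^{-c}$. It remains to note that $W_1(\hat G,G)\le\sup|v|+C\|\tilde x-x\|_{L_1}$. ■

For the lower bounds, let $\mathfrak n$ be the density of $w$. We may assume that $w$ is centered, with covariance $\Sigma$. Any mixture $\int\mathfrak n(y-z)\,dG(z)$ with $G$ on a fixed ball is at least $c\exp\{-\frac12y'\Sigma^{-1}y-C|y|\}$. For $X=\mathbb T^d$ and $|\alpha|\le1$, shifting the contour of integration in $t_1$ gives

$$\Big|\int\partial^\alpha\mathfrak n(y-\gamma(t))\,e^{\imath lt_1}dt\Big|\le Ce^{-h|l|}\exp\{-\tfrac12y'\Sigma^{-1}y+C|y|\}. \tag{18}$$

The constants depend on $\gamma$ only through $\sup_{X_h}|\gamma|$.

**Proof of Theorem 3.3** Let $l=\lceil(1+\eta)\ln n/(4h)\rceil$ and $j=(l,0,\dots,0)$. Write $\gamma=\gamma^\circ+a_j\xi\cos lt_1$, where $\xi$ is standard normal in $\mathbb R^D$ and independent of $\gamma^\circ$. The variables $|\xi|$ and $\sup_{X_h}|\gamma^\circ|$ are bounded in probability.

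Expand the density of $Y$ about $\gamma^\circ$. By (18) the linear term carries the factor $a_je^{-hl}$, and the remainder carries the factor $a_j^2$. So the $\chi^2$-divergence between the laws of one observation under $\gamma$ and under $\gamma^\circ$ is $O_{\mathbb P}(e^{-4hl})=o_{\mathbb P}(1/n)$. Replacing the sample by a sample $Y^\circ$ from $\gamma^\circ$ therefore changes the probability in the theorem by $o(1)$. Call the new probability $p_n$.

Let $\gamma^*$ be obtained by replacing $\xi$ with an independent copy $\xi^*$. Given $(\gamma^\circ,Y^\circ)$, the maps $\gamma$ and $\gamma^*$ are i.i.d. By the Cauchy–Schwarz and triangle inequalities,

$$p_n^2\le\mathbb P\{\gamma\text{ satisfies (E)},\ \operatorname{dist}(\gamma^*(0),\Gamma)\le2n^{-1/4-\eta}\}.$$

Under (E) this distance is at least $a_j|(\xi^*-\xi)^\perp|-C(\gamma)a_j^2|\xi^*-\xi|^2$, where $\perp$ denotes the component normal to $\Gamma$ at $\gamma(0)$. Given $\gamma$, the probability that $|(\xi^*-\xi)^\perp|\le\delta$ is at most $C\delta$. Since $n^{-1/4-\eta}=o(a_j)$, we obtain $p_n\to0$. ■

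### 5.4 Linear functionals

Fix $h'>h$. Let $\mathcal N$ be a neighborhood of $\Gamma_h$ on which the functions (17) are holomorphic and bounded by $e^{h'}$. At real points $z\ne0$ they equal $e^{\pm\imath\arg z}$. Hence Theorem 3.1 and Lemma 5.3(b) apply to $\psi=e^{-h'|j|}e^{-\imath j\arg z}$, for all $j$ simultaneously.

**Proof of Theorem 4.1** $1^0$. By Lemma 2.2, the event $G\notin\mathcal C_n$ contributes $O(n^{-2}\ln^4n)$ to the risk. Suppose that $G\in\mathcal C_n$. For $|j|\le\ln^2n$, $\hat x_j$ is the projection of 0 onto a closed convex set containing $x_j$. Together with (5) this gives

$$|\hat x_j-x_j|\le\min\{|x_j|,\ e^{h'|j|}\omega_n\}. \tag{19}$$

For $|j|>\ln^2n$ and large $n$, (19) is trivial.

On $W_a(L)$ we have $|x_j|\le Le^{-a|j|}$. Summing (19) gives $|\hat l_f-l_f(x)|\le C\omega_n^{(a+\nu)/(a+h')}$. Letting $h'\downarrow h$ proves (6).

On $S_s(L)$, split the sum at $l=(1-\eta)\ln n/(2h')$. The terms with $|j|\le l$ contribute $n^{-\eta/2+o(1)}$. By the Cauchy–Schwarz inequality, the others contribute at most

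$$\frac L{2\pi}\Big(\sum_{|j|>l}|j|^{-2s}\Big)^{1/2}=(1+o(1))\,\frac L{2\pi}\Big(\frac{2\,l^{1-2s}}{2s-1}\Big)^{1/2}. \tag{20}$$

Letting $\eta\downarrow0$ and $h'\downarrow h$ proves (7).

$2^0$. For the lower bounds we use the two-point method [Tsybakov (2009), Chapter 2]. In $W_a(L)$ take

$$x^\pm=\frac1{2\pi}\big[1\pm ce^{-al}\cos(l\varphi-\arg f_l)\big],\qquad l=\Big\lceil\frac{\ln n}{2(a+h)}\Big\rceil,$$

with $c$ small. By (18) the $\chi^2$-divergence for one observation is $O(1/n)$. The values of the functional differ by at least $ce^{-(a+\nu)l}$. So every estimator has risk at least $cn^{-(a+\nu)/(a+h)}$.

In $S_s(L)$ take $l=(1+\eta)\ln n/(2h)$ and $x^\pm=(2\pi)^{-1}\pm u$. Here $u_j=c_l|j|^{-2s}e^{-\imath j\varphi_0}$ for $|j|>l$, $u_j=0$ otherwise, and $c_l$ is chosen so that $\sum|j|^{2s}|u_j|^2=L^2$. Then $\sup|u|=u(\varphi_0)$ equals (20), so $x^\pm$ are densities for large $n$. By (18) the divergence is $O(e^{-2hl})=o(1/n)$. Every estimator therefore has risk at least $(1-o(1))u(\varphi_0)^2$. Let $\eta\downarrow0$. ■

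**Proof of Theorem 4.2** We have $A^*v=\sum\kappa_{|\alpha|}v_\alpha\gamma^\alpha$. So $A^*$ maps $\ell_2$ boundedly into $\mathbb H_h$, that is, $\mathbb X^{1/2}\subset\mathbb H_h$. Interpolation with $\mathbb X^0=\mathbb H_0$ gives the second inclusion.

Let $e_j(\varphi)=e^{\imath j\varphi}$, and let $\Pi_\sigma$ be the spectral projection of $(A^*A)^{1/2}$ for the interval $[0,\sigma]$. Fix $\delta>0$. For small $\sigma$, Lemma 5.3(b) with $N=\ln\sigma^{-1}$ gives $e_j=A^*v+v'$ with

$$\|v\|\le e^{h'|j|}\sigma^{-\delta},\qquad\|v'\|\le e^{h'|j|}\sigma^{1-\delta}.$$

We have $\|\Pi_\sigma A^*v\|\le\sigma\|v\|$ and $\|\Pi_\sigma e_j\|\le C$. Hence, for every $\theta\in(0,1)$,

$$\|\Pi_\sigma e_j\|\le C\big(e^{h'|j|}\sigma^{1-\delta}\big)^\theta .$$

If $\theta(1-\delta)>2\lambda$, summation over dyadic $\sigma$ shows that $e_j$ has norm at most $Ce^{\theta h'|j|}$ in $\mathbb X^\lambda$. Choose $\delta$, $\theta$ and $h'$ so that also $\theta h'<2h\lambda+\eta$. Then the Fourier series of every element of $\mathbb H_{2h\lambda+\eta}$ converges absolutely in $\mathbb X^\lambda$. ■
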